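# Online-to-PAC Conversions without Independence or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online-to-PAC conversion of Lugosi and Neu turns regret bounds into generalization bounds for i.i.d. data, and later versions allow dependence that decays with time or graph distance. We prove a conversion that needs no such decay. We assume that the sample average of each fixed function obeys the Chernoff bound of $m$ independent points. For losses in $[0,1]$, any online learner with regret $\sqrt{DT}$ over $T$ rounds then certifies a generalization error of order
$$\sqrt{\frac{D\log(2+J)+\log(e/\delta)}{m}},$$
where $J$ is the Rényi divergence from the law of the sample to the nearest i.i.d. law. The complexity $D$ may depend on the output of the statistical learning algorithm. For i.i.d. data $J=0$, and on a finite instance space $J\le n\log|\mathcal Z|$. We also show that the factor $\log(2+J)$ is optimal up to a universal constant.

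**Keywords:** generalization error, online learning, dependent data, entropy contraction

## 1. Introduction

We consider statistical learning from a sample $S_n=(Z_1,\dots,Z_n)\in\mathcal Z^n$ with an arbitrary joint law $\mathsf P$. Its empirical measure is $\nu=\frac1n\sum_i\delta_{Z_i}$. The test distribution is $\mu=\mathbb E\nu$, which is the common law of the data points when they are identically distributed. A learning algorithm maps $S_n$ to a distribution $P_{W_n|S_n}$ over a hypothesis class $\mathcal W$. Given a loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R_+$ and a distribution $P$ on $\mathcal W$, we write $\ell_P(z)=\int\ell(w,z)\,dP(w)$. The *generalization error* of $P$ is
$$\mathrm{gen}(P)=\int\ell_P\,d\mu-\frac1n\sum_{i=1}^n\ell_P(Z_i).$$

Lugosi and Neu [1] showed that, for i.i.d. data, this quantity equals the average regret of any online learner in a "generalization game", minus a martingale average. Consequently, with probability at least $1-\delta$, every $P$ satisfies
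$$\mathrm{gen}(P)\le\frac{\mathrm{regret}(P)}{n}+\sqrt{\frac{2\sigma^2\log(1/\delta)}{n}},\qquad \sigma^2=\sup_w\int\ell(w,z)^2\,d\mu(z).\tag{1}$$

For dependent data the learner's total cost is no longer a martingale. Abélès, Clerico and Neu repair this by withholding from the learner the points that are close to the current one in time [2] or in a graph [3]. Related bounds are available for mixing sequences [4], dependency graphs [5] and regenerative processes [6]. These approaches rely on well-separated parts of the sample being nearly independent.

Many samples have no well-separated parts. Take the rows of a symmetric matrix whose entries on and above the diagonal are independent fair bits, as in learning from the nodes of a random network. Any two rows share a bit, so the dependency graph is complete. The first row determines the first bit of every other row, so no delay helps. Nevertheless, this sample satisfies
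$$\mathbb E\exp\Big(\frac mn\sum_{i=1}^n f(Z_i)\Big)\le\Big(\int e^f\,d\mu\Big)^m\quad\text{for every bounded measurable } f,\tag{2}$$
with $m=n/2$. We call (2) the *Chernoff condition* with parameter $m\in(0,n]$. It concerns one fixed function at a time, and i.i.d. data satisfy it with $m=n$. A change of measure turns it into a PAC-Bayesian bound in terms of relative entropy. That argument is specific to relative entropy and does not apply to other regret bounds.

Our main result is a conversion under (2) for arbitrary online learners. Its cost is governed by
$$J=\inf_\rho\ \log\int\Big(\frac{d\mathsf P}{d\rho^{\otimes n}}\Big)^2d\rho^{\otimes n},$$
where $\rho$ ranges over distributions on $\mathcal Z$ with $\mathsf P\ll\rho^{\otimes n}$. We have $J=0$ for i.i.d. data, and taking $\rho$ uniform gives $J\le n\log|\mathcal Z|$. Transferring (1) directly from an i.i.d. law costs an additive term of order $\sigma\sqrt{J/n}$, which is useless once $J$ is of order $n$. We show that the regret term instead behaves as if there were $m/\log(2+J)$ independent points, and the confidence term as if there were $m$. For the random network, dependence thus costs a factor $O(\sqrt{\log n})$. A matching lower bound shows that the logarithm cannot be reduced.

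Several ingredients of the proofs are known. Centering costs at their conditional means is standard in sequential learning theory [7, 8, 9]. The entropy form of (2) is an instance of the duality in [10], and for random sets it is the *entropic independence* of Anari et al. [11]. Repeated entropy contraction also produces the doubly logarithmic mixing times of Diaconis and Saloff-Coste [12]. Obtaining tail bounds by conditioning on the bad event follows Marton [13]. Our lower bound uses secret sharing in the spirit of Shamir [14] and the subsampling idea of Alon et al. [15].

The new step is to let the online learner play against an auxiliary sequence that discloses the sample at a geometrically increasing rate. The sequence is arranged so that the learner's regret telescopes to the generalization error. The subgaussian comparison theorem [16] also passes from one function at a time to uniform bounds, but it loses only a constant. Our lower bound shows that (2) permits no such comparison with an i.i.d. sample.

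Section 2 states and proves the conversion, and Section 3 applies it. Section 4 contains the lower bound, Section 5 gives two extensions, and Section 6 concludes. Two lemmas are proved in the appendices.

**Notation.** The spaces $\mathcal Z$ and $\mathcal W$ are standard Borel, and all functions and strategies are measurable. The loss is bounded, although its bound never enters our estimates. We write $\Delta_{\mathcal W}$ for the distributions on $\mathcal W$ and $\langle q,f\rangle=\int f\,dq$. Relative entropy is $\mathrm{KL}(\cdot\|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. The letter $C$ denotes universal constants.

## 2. Online-to-PAC Conversions for Dependent Data

We use a generalization game in which the test distribution may move. In each round $t=1,\dots,T$:

1. the environment announces a distribution $\mu_t$ on $\mathcal Z$;
2. the online learner chooses $P_t\in\Delta_{\mathcal W}$;
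3. the environment reveals $y_t\in\mathcal Z$, which defines the cost $c_t(w)=\ell(w,y_t)-\langle\mu_t,\ell(w,\cdot)\rangle$;
4. the online learner pays $\langle P_t,c_t\rangle$.

The regret against $P$ is $\mathrm{regret}(P)=\sum_t\langle P_t-P,c_t\rangle$. Given $R:\Delta_{\mathcal W}\to[0,\infty]$ and $\psi:\mathcal Z\to\mathbb R_+$, we say that a learner has *guarantee* $(R,\psi)$ if
$$\mathrm{regret}(P)\le R(P)+\sum_{t=1}^T\psi(y_t)$$
for every play of the environment and every $P$. The game of [1] is the case $\mu_t\equiv\mu$. The regret bounds for exponential weights and Follow the Regularized Leader hold for arbitrary costs, so they remain available here.

Suppose that the environment plays a random sequence $Y_1,\dots,Y_T$ and announces as $\mu_t$ the conditional law of $Y_t$ given $Y^{t-1}=(Y_1,\dots,Y_{t-1})$. Then $\mathbb E\langle P_t,c_t\rangle=0$. As in [1, Theorem 1], every random comparator $P^*$ therefore satisfies
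$$\mathbb E\,\mathrm{regret}(P^*)=\mathbb E\sum_{t=1}^T\langle\mu_t-\delta_{Y_t},\ell_{P^*}\rangle.\tag{3}$$
The sequence $Y$ need not be the training sample, and this freedom leads to our main result.

**Theorem 1.** *Suppose that (2) holds and $J<\infty$. Let $k,L\ge1$ be integers with $\theta:=16k/m\le1/2$, and suppose that some online learner has guarantee $(R,\psi)$ in the game with $T=kL$ rounds. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$, all $P\in\Delta_{\mathcal W}$ simultaneously satisfy*
$$\mathrm{gen}(P)\le\frac{R(P)}{k}+\frac Ln\sum_{i=1}^n\psi(Z_i)+\sqrt{\frac{32\sigma^2\big(\log(1/\delta)+\theta^{L-1}J\big)}{m}}.$$

The proof uses the following fact, established in Appendix B.

**Lemma 2.** *Suppose that (2) holds. Let $\nu'$ be the empirical measure of $n'\ge n/2$ points drawn uniformly without replacement from $S_n$. Then $\mathbb E\,e^{(m/4)\langle\nu',f\rangle}\le\langle\mu,e^f\rangle^{m/4}$ for every bounded $f$.*

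**Proof of Theorem 1.** Set $b=\log(1/\delta)$ and $m'=m/4$, and define
$$B_j=4\,\theta^{\,j-L}\big(b+\theta^{L-1}J\big),\qquad j=1,\dots,L.$$

*Step 1: conditioning on failure.* Let $A$ be the event that some $P$ violates the bound, and suppose that $\mathsf P(A)>\delta$. By measurable selection, there is a $P^*=P^*(S_n)$ that violates it almost surely on $A$. For the rest of the proof, **$S_n$ has the law $\mathsf P(\cdot\,|A)$**. All expectations, conditional laws and mutual informations refer to this law. The measure $\mu$ is unchanged, and we put $\bar\nu=\mathbb E\nu$.

For a random distribution $q$ on $\mathcal Z$, let
$$a(q)=\mathbb E\langle\mu-q,\ell_{P^*}\rangle,\qquad H(q)=m'\,\mathbb E\,\mathrm{KL}(q\|\mu).$$
Let $\kappa=\mathbb E R(P^*)/k+L\langle\bar\nu,\psi\rangle$. This is finite because $P^*$ violates the bound and the loss is bounded. Since $a(\nu)=\mathbb E\,\mathrm{gen}(P^*)$, we reach a contradiction once we prove
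$$a(\nu)\le\kappa+\sqrt{2\sigma^2B_L/m'}.\tag{4}$$

For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. The Donsker–Varadhan formula thus gives $\eta\langle\mu-q,\ell_P\rangle\le\mathrm{KL}(q\|\mu)+\eta^2\sigma^2/2$ for all $\eta>0$ and all $P$. Taking expectations and optimizing $\eta$ yields
$$a(q)\le\sqrt{2\sigma^2H(q)/m'}.\tag{5}$$

*Step 2: entropy contraction.* Call a random distribution $q$ *admissible* if $\mathbb Eq=\bar\nu$ and
$$\mathbb E\,e^{m'\langle q,f\rangle}\le e^b\langle\mu,e^f\rangle^{m'}\quad\text{for all bounded } f.$$
By Jensen's inequality, conditional expectations and averages of admissible distributions are admissible.

Suppose that $q$ is admissible and is a function of a random element $X$. We claim that, for any random element $U$,
$$H\big(\mathbb E[q\,|\,U]\big)\le b+I(X;U).\tag{6}$$
To see this, let $Q$ be the law of $X$ and $Q_u$ its conditional law given $U=u$. The Donsker–Varadhan inequality gives
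$$m'\big(\langle\mathbb E[q\,|\,U=u],f\rangle-\log\langle\mu,e^f\rangle\big)\le b+\mathrm{KL}(Q_u\|Q).$$
The supremum of the left side over $f$ is $m'\,\mathrm{KL}(\mathbb E[q\,|\,U=u]\,\|\,\mu)$. Averaging over $u$ proves (6).

*Step 3: splitting the sample.* Shuffle $S_n$ by an independent uniform permutation. Let $V$ be the first $k$ points, $V'$ the remaining $n-k\ge n/2$ points, and $\nu'$ the empirical measure of $V'$. Conditioning on $A$ increases the expectation of a nonnegative variable by a factor of at most $e^b$. Lemma 2 therefore shows that $\nu'$ is admissible, and hence so is the constant $\bar\nu$.

The measure $\rho^{\otimes n}$ is a product across the split and is invariant under shuffling. Hence
$$I(V;V')\le\mathrm{KL}\big(\mathsf P(\cdot\,|A)\,\big\|\,\rho^{\otimes n}\big)\le b+\log\mathbb E\Big[\frac{d\mathsf P}{d\rho^{\otimes n}}(S_n)\Big]\le2b+\log\int\frac{d\mathsf P}{d\rho^{\otimes n}}\,d\mathsf P.$$
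Taking the infimum over $\rho$ gives
$$I(V;V')\le2b+J.\tag{7}$$

*Step 4: the auxiliary sequence.* A *schedule* is a tuple $(q_1,\dots,q_{L-1})$ of admissible distributions that are functions of $S_n$ and satisfy $H(q_j)\le B_j$. By (6) we have $H(\bar\nu)\le b$, so $(\bar\nu,\dots,\bar\nu)$ is a schedule.

Given a schedule, form $Y_1,\dots,Y_T$ from $L$ blocks of length $k$, played in the order $L-1,\dots,1,0$:

- Block $j\ge1$ consists of $k$ draws from $q_j$. Given $S_n$, all these draws are independent of each other and of the shuffle.
- Block $0$ is $V$.

Let $\mu_t$ be the conditional law of $Y_t$ given $Y^{t-1}$, and define
$$p_{j+1}=\frac1k\sum_{t\in\text{block }j}\mathbb E[\mu_t\,|\,S_n],\qquad j=0,\dots,L-1.$$
We claim that $p_j$ is admissible and $H(p_j)\le B_j$ for $j=1,\dots,L$. By Jensen's inequality and the convexity of relative entropy, it suffices to show that $\mu_t$ is admissible and $H(\mu_t)\le B_{j+1}$ for each $t$ in block $j$.

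For $j\ge1$, let $U_j$ be the contents of blocks $L-1,\dots,j$. Comparing its conditional law given $S_n$ with a power of $\mu$, and using $k/m'=\theta/4$, we obtain
$$I(S_n;U_j)\le k\sum_{i=j}^{L-1}\mathbb E\,\mathrm{KL}(q_i\|\mu)\le\frac\theta4\cdot\frac{B_j}{1-\theta}\le\frac{\theta B_j}2.\tag{8}$$

If $t$ lies in block $j\ge1$, then $\mu_t=\mathbb E[q_j\,|\,Y^{t-1}]$ is admissible and $Y^{t-1}$ is part of $U_j$. By (6) and (8),
$$H(\mu_t)\le b+B_{j+1}/2\le B_{j+1}.$$

If $t$ lies in block $0$, then given $Y^{t-1}$ the point $Y_t$ has the same law as each point of $V'$. So $\mu_t=\mathbb E[\nu'\,|\,Y^{t-1}]$ is admissible. The chain rule and data processing give
$$I(V';Y^{t-1})\le I(V';V)+I(V';U_1\,|\,V)\le I(V';V)+I(S_n;U_1).$$
By (6), (7) and (8), we get $H(\mu_t)\le3b+J+B_1/4$. This is at most $B_1$ because $B_1\ge4(b+J)$. The claim follows, and in particular $(p_1,\dots,p_{L-1})$ is again a schedule.

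*Step 5: telescoping.* Run the online learner on this sequence. Given $S_n$, the law of $Y_t$ is $q_j$ in block $j\ge1$ and $\nu$ in block $0$. In particular, every $Y_t$ has law $\bar\nu$. Since $P^*$ is a function of $S_n$, identity (3) and the regret guarantee give
$$a(\nu)+\sum_{j=1}^{L-1}a(q_j)-\sum_{j=1}^{L}a(p_j)=\frac{\mathbb E\,\mathrm{regret}(P^*)}{k}\le\kappa.\tag{9}$$

Start from the constant schedule, and repeatedly replace $(q_1,\dots,q_{L-1})$ by $(p_1,\dots,p_{L-1})$. Let $\alpha_r$ be the value of $\sum_{j=1}^{L-1}a(q_j)$ after $r$ replacements. By (9), and by (5) applied to $p_L$,
$$a(\nu)+\alpha_r-\alpha_{r+1}\le\kappa+\sqrt{2\sigma^2B_L/m'}\qquad\text{for all }r\ge0.$$
The sequence $(\alpha_r)$ is bounded. Averaging over $r=0,\dots,N-1$ and letting $N\to\infty$ proves (4). $\blacksquare$

For $m\ge32$, a convenient choice of parameters is
$$k=\lfloor m/32\rfloor,\qquad L=1+\lceil\log_2(1+J)\rceil.\tag{10}$$
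It gives $k\ge m/64$ and $\theta^{L-1}J\le1$, which proves the following.

**Corollary 3.** *Suppose that (2) holds with $m\ge32$, that $J<\infty$, and that $L$ is as in (10). Suppose that for each $T$ some online learner guarantees $\mathrm{regret}(P)\le\sqrt{D(P)\,T}$ for all $P$. Then, with probability at least $1-\delta$, all $P$ simultaneously satisfy*
$$\mathrm{gen}(P)\le8\sqrt{\frac{D(P)\,L}{m}}+\sqrt{\frac{32\sigma^2\log(e/\delta)}{m}}.$$

**Independent data.** Here $m=n$, $J=0$ and $L=1$. Corollary 3 then gives the same bound as (1) up to numerical constants, so the logarithm is paid only when the data are not i.i.d.

**The order of the blocks.** Predicting a block from the past shrinks its entropy by a constant factor, which is why about $\log J$ blocks suffice. A separate game for each block would multiply the regret term by $L$. When the least informative blocks come first, they disclose too little to spoil the contraction in the later ones. All blocks then fit into a single game, and the factor drops to $\sqrt L$.

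**Singular laws.** If $J=\infty$, one may first round the data to a finite set $\mathcal Z_0\subset\mathcal Z$. Rounding preserves (2) and gives $J\le n\log|\mathcal Z_0|$. If it changes each loss by at most $\gamma$, then it changes $\mathrm{gen}$ by at most $2\gamma$ and $\sigma$ by at most $\gamma$. The size of $\mathcal Z_0$ enters only through $\log\log|\mathcal Z_0|$, so very fine rounding is affordable.

**Relation to mixing.** Neither (2) nor mixing implies the other. The random network satisfies (2) and does not mix. Conversely, consider a chain that repeats its last point with probability $1/2$ and otherwise draws a fresh point from an atomless $\mu$. It mixes geometrically. It violates (2) for every $m>1$, as one sees by taking $f=\log(1/p)\mathbf 1_E$ with $\mu(E)=p\to0$. Theorem 1 therefore covers data beyond the reach of [2, 3], but does not supersede those results for mixing data.

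## 3. Applications

### 3.1 Samples that satisfy the Chernoff condition

Suppose that, for some $r\ge1$ and all nonnegative $g_1,\dots,g_n$,
$$\mathbb E\prod_{i=1}^ng_i(Z_i)\le\prod_{i=1}^n\big(\mathbb E\,g_i(Z_i)^r\big)^{1/r}.\tag{11}$$
Taking $g_i=e^{f/r}$ and applying the inequality of arithmetic and geometric means gives (2) with $m=n/r$. Here are three sources of (11).

**Shared sources.** Let each $Z_i$ be a function of some members of a family of independent variables, with each variable used by at most $r$ data points. Then (11) is Finner's inequality [17]. For the random network, $m=n/2$ and $J\le n^2\log2$, so $L=O(\log n)$.

**Correlated Gaussian data.** Let $Z_1,\dots,Z_n\in\mathbb R^p$ be jointly Gaussian, each standard normal, and let the spectrum of their joint covariance lie in $[\lambda,r]$ with $\lambda>0$. Then (11) holds by a theorem of Chen, Dafnis and Paouris [18]. The density of $\mathsf P$ relative to $\mathcal N(0,r\,\mathrm{Id})$ is at most $(r/\lambda)^{np/2}$, so $J\le\frac{np}2\log(r/\lambda)$. No decay of correlations along an ordering is assumed.

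**Latin hypercube samples.** Carlen, Lieb and Loss [19] proved (11) with $r=2$ for the values of a uniform random permutation. Applying their inequality one coordinate at a time gives $m=n/2$ for a Latin hypercube sample in $[0,1]^p$, for every $p$. The joint density is at most $(n^n/n!)^p$, so $J\le np$.

### 3.2 Generalized PAC-Bayesian bounds via Following the Regularized Leader

Let $h:\Delta_{\mathcal W}\to[0,\infty]$ be $\alpha$-strongly convex with respect to a norm with dual $\|\cdot\|_*$. Assume the regularity conditions of [1, Section 3.2], under which the updates exist. Optimistic FTRL with hints $g_t$ and learning rate $\eta$ satisfies
$$\mathrm{regret}(P)\le\frac{h(P)}\eta+\frac\eta{2\alpha}\sum_{t}\|c_t-g_t\|_*^2$$
for all costs and hints [1, Appendix A.3.1]. Since $\mu_t$ is announced in advance, we may take $g_t(w)=-\langle\mu_t,\ell(w,\cdot)\rangle$. This gives the guarantee $R=h/\eta$ and $\psi(z)=\frac\eta{2\alpha}\|\ell(\cdot,z)\|_*^2$.

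**Corollary 4.** *Suppose that (2) holds with $m\ge32$, that $J<\infty$, and that $k,L$ are as in (10). For any $\eta>0$, with probability at least $1-\delta$, all $P$ simultaneously satisfy*
$$\mathrm{gen}(P)\le\frac{h(P)}{\eta k}+\frac{\eta L}{2\alpha n}\sum_{i=1}^n\|\ell(\cdot,Z_i)\|_*^2+\sqrt{\frac{32\sigma^2\log(e/\delta)}m}.$$

The middle term is evaluated on the actual training points, even though the online learner played against an auxiliary sequence.

### 3.3 Bounds from mistake bounds

Theorem 1 also applies to learners that come from no regularizer. The next lemma, proved in Appendix A, supplies such learners.

**Lemma 5.** *Let $\mathcal Z$ and $\mathcal W$ be finite, let $\ell$ be integer-valued, and let $d\ge1$. Consider a deterministic predictor that receives points $z_1,z_2,\dots$, guesses an integer for each, and is then told $\ell(w,z_t)$. Suppose that its errors $e_t$ satisfy $\sum_t|e_t|^3\le d$ for every $w$ and every sequence of points. Then, for every $T$, some online learner has regret at most $C\sqrt{dT}$ in the game of Section 2.*

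A binary class of Littlestone dimension $d$ can be predicted with at most $d$ mistakes [20]. Lemma 5 and Corollary 3 thus give the following.

**Corollary 6.** *Let $\mathcal Z$ be finite, and let the functions $\ell(w,\cdot)$ form a binary class of Littlestone dimension $d\ge1$. If (2) holds with $m\ge32$, then with probability at least $1-\delta$,*
$$\sup_P\mathrm{gen}(P)\le C\sqrt{\frac{d\log(2+n\log|\mathcal Z|)+\log(e/\delta)}m}.$$

## 4. A Matching Lower Bound

For relative entropy, a direct change of measure gives a bound under (2) that does not involve $J$. For general online learners this is impossible.

**Theorem 7.** *Let $n\ge2$ and $K$ be integers with $\log n\le K\le\sqrt n$. There is a learning problem with finite $\mathcal Z$ and $\mathcal W$ and losses in $[0,1]$ such that:*

*(a) condition (2) holds with $m=n/2$, and $\log(2+J)\le CK$;*

*(b) for every $T$, some online learner has regret at most $\sqrt{DT}$ against all comparators, where $D=Cn/K$;*

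*(c) some statistical learning algorithm has generalization error at least $1/2$ with probability one.*

In this example $\sqrt{D\log(2+J)/m}$ is at most a universal constant, and the confidence term vanishes as $n\to\infty$. Corollary 3 is therefore attained up to a constant factor. In particular, $L$ cannot be replaced there by any nondecreasing function of $J$ that is $o(\log J)$.

**Proof.** The sample consists of the rows of $K$ arrays, each of which carries shares of the earlier ones.

*Construction.* Fix a finite field $\mathbb F$ with $\binom n2\le|\mathbb F|\le n^2$, and identify the pairs $\{i,i'\}\subset[n]$ with distinct elements of $\mathbb F$. For $j\ge1$, set
$$k_j=\max\{2,\lceil n/j^3\rceil\}.$$
For $l=1,\dots,K$, the array $X_l$ has an entry $X_l(i,i')\in\mathbb F^{45^l}$ for each ordered pair $i\ne i'$.

Given $X_1,\dots,X_{l-1}$, we define a message $\Gamma_l(\{i,i'\})$ for each pair. For each $1\le j<l$, cut the symbols of $X_{l-j}$ into strings of length $\binom{k_j}2$, padding the last one with zeros. Since $n(n-1)/\binom{k_j}2\le4j^6$, there are at most $4j^6\,45^{l-j}$ strings. Read each string as the coefficients of a polynomial. The message $\Gamma_l(\{i,i'\})$ lists the values of all these polynomials at $\{i,i'\}$. As $j^6\le9^j$, its length is at most $4\sum_{j\ge1}9^j45^{l-j}=45^l$, and we pad it to this length.

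For $i<i'$, draw the entries $X_l(i,i')$ independently and uniformly, and set
$$X_l(i',i)=\Gamma_l(\{i,i'\})-X_l(i,i').$$
Let $\mathcal W$ be the set of possible outcomes $w=(X_1,\dots,X_K)$.

Any $k_j$ rows of $X_l$ reveal $\Gamma_l$ on $\binom{k_j}2$ pairs, and so determine $X_{l-j}$ by interpolation. Since $k_j$ is nonincreasing in $j$, we obtain the following for $1\le j<l$:
$$\text{any }k_j\text{ rows of }X_l\text{ determine }X_1,\dots,X_{l-j}.\tag{12}$$

Let $\mathcal Z$ consist of all $z=(i,x_1,\dots,x_K)$, where $i\in[n]$ and $x_l$ is any vector in the format of a row of $X_l$. The data point $Z_i$ consists of $i$ and the $i$th rows of $X_1,\dots,X_K$. Let $\lambda_w(z)$ be the largest $l\in\{0,\dots,K\}$ such that $x_1,\dots,x_l$ equal the $i$th rows of the first $l$ arrays of $w$. The loss is
$$\ell(w,z)=1-\lambda_w(z)/K.$$

*Proof of (a).* Given the earlier arrays, each row of $X_l$ is uniform, and each independently drawn entry affects two rows. Applying Finner's inequality conditionally for $l=K,K-1,\dots,1$ gives (11) with $r=2$. Thus $m=n/2$, and $\mu$ is uniform on $\mathcal Z$. Moreover,
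$$J\le n\log|\mathcal Z|\le Cn^2\,45^K\log n.$$
Since $\log n\le K$, this gives $\log(2+J)\le CK$.

*Proof of (b).* We predict $\lambda_w(z)$ by the minimum of $\lambda_{w'}(z)$ over all $w'\in\mathcal W$ consistent with the labels seen so far. Call an index $i$ *known at level $l$* if some earlier point with index $i$ had label at least $l$. In that case, every consistent $w'$ has the same $i$th rows as $w$ in its first $l$ arrays. Let $N_l$ be the number of indices known at level $l$.

Suppose that the current point has index $i$, label $\lambda$ and prediction $u$, so that the error is $e=\lambda-u\ge0$. Take any $l$ with $u<l\le\lambda$. The index $i$ is not yet known at level $l$, since otherwise $u\ge l$. Hence $N_l$ increases by one in this round. If moreover $l>u+j$ with $j\ge1$, then $N_l<k_j$ before the round, since otherwise (12) would force $u\ge l-j$.

The counter $N_l$ increases at most $n$ times, and at most $k_j$ times from a value below $k_j$. Summing over levels gives
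$$\sum_te_t\le Kn,\qquad\sum_t(e_t-j)_+\le Kk_j\quad(j\ge1).$$
Every integer $0\le e\le K$ satisfies $e^3=e+6\sum_{j=1}^{K-1}j(e-j)_+$. Using $k_j\le n/j^3+2$ and $K^2\le n$, we find
$$\sum_te_t^3\le Kn+6K\Big(\frac{\pi^2n}6+K^2\Big)\le17Kn.$$
Lemma 5 applies to the integer-valued loss $K\ell$. Dividing by $K$ gives regret at most $C\sqrt{nT/K}$ for $\ell$.

*Proof of (c).* The sample reveals the true $w$, whose training loss is zero. Under $\mu$, the first row of a test point matches $w$ with probability at most $1/2$. The test loss of $w$ is therefore at least $1/2$. $\blacksquare$

## 5. Extensions

### 5.1 The game with a fixed test distribution

A learner designed for the original game of [1] need not cope with a moving $\mu_t$. If its regret bound is uniform over comparators, it still yields a conversion, with a larger factor.

**Theorem 8.** *Suppose that (2) holds and $J<\infty$, and let $k,L,\theta$ be as in Theorem 1. Suppose that, in the $k$-round game with $\mu_t\equiv\mu$, some learner has regret at most $R\ge0$ for all sequences and all comparators. Then, with probability at least $1-\delta$,*
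$$\sup_P\mathrm{gen}(P)\le\frac{LR}k+\sqrt{\frac{32\sigma^2\big(\log(1/\delta)+\theta^{L-1}J\big)}m}.$$

**Proof.** Keep Steps 1–3 of the proof of Theorem 1. Let $G_j$ be the supremum of $\mathbb E\langle\mu-q,\ell_P\rangle$ over random pairs $(q,P)$ with $q$ admissible and $H(q)\le B_j$.

Given such a pair with $j<L$, run the learner on $k$ conditionally independent draws from $q$. Let $q'_t=\mathbb E[q\,|\,Y^{t-1}]$. Taking expectations in the regret bound gives
$$\mathbb E\langle\mu-q,\ell_P\rangle\le\frac Rk+\frac1k\sum_{t=1}^k\mathbb E\langle\mu-q'_t,\ell_{P_t}\rangle.$$
Each $q'_t$ is admissible, and (6) gives $H(q'_t)\le b+\theta B_j/4\le B_{j+1}$. Hence $G_j\le R/k+G_{j+1}$.

Running the learner on $V$ instead, the conditional laws are $\mathbb E[\nu'\,|\,Y^{t-1}]$. By (6) and (7), they satisfy $H\le3b+J\le B_1$. Thus $a(\nu)\le R/k+G_1$. Finally, the argument for (5) gives $G_L\le\sqrt{2\sigma^2B_L/m'}$, and we conclude as in Step 1. $\blacksquare$

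### 5.2 Bounds on the expected generalization error

In expectation, $J$ can be replaced by the quantity $J_1=\mathrm{KL}(\mathsf P\|\mu^{\otimes n})\le J$.

**Corollary 9.** *Under the assumptions of Theorem 1, with $J_1<\infty$ in place of $J<\infty$, every statistical learning algorithm satisfies*
$$\mathbb E\,\mathrm{gen}(P_{W_n|S_n})\le\frac{\mathbb ER(P_{W_n|S_n})}k+L\langle\mu,\psi\rangle+\sqrt{\frac{32\sigma^2\theta^{L-1}J_1}m}.$$

**Proof.** We may assume that the right side is finite. Repeat the proof of (4) without conditioning, taking $b=0$ and $P^*=P_{W_n|S_n}$. In place of (7), use $I(V;V')\le J_1$. $\blacksquare$

## 6. Conclusion

Chernoff bounds for individual functions are enough to make regret analysis applicable to a dependent sample. The remaining dependence reduces the effective sample size from $m$ to $m/\log(2+J)$, and this reduction is necessary in the worst case.

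Compared with (1), our conversion has larger constants, assumes a bounded loss, and uses a regret guarantee valid for all sequences in place of the realized regret. Our lower bound uses a combinatorial class. We do not know whether the logarithm is also necessary for strongly convex regularizers, as in Corollary 4, or whether the factor $L$ in Theorem 8 is optimal.

## Appendix A. Regret Bounds

**Proof of Lemma 5.** Let $\varepsilon_1,\dots,\varepsilon_T$ be independent random signs. A process is *predictable* if its value at time $t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$.

We use the following minimax bound from [7]. If $\mathcal W$ is finite and the costs lie in a compact convex set $\mathcal C\subset\mathbb R^{\mathcal W}$, then some learner has regret at most
$$2\sup\ \mathbb E\max_w\sum_t\varepsilon_tc_t(w),$$
where the supremum is over predictable $\mathcal C$-valued processes.

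Our costs lie in the convex hull of the functions $\ell(\cdot,y)-\ell(\cdot,y')$. By convexity, the supremum may be restricted to processes taking these values. By the symmetry of the signs, it then suffices to prove
$$\mathbb E\sum_t\varepsilon_t\,\ell(\hat w,z_t)\le C\sqrt{dT}\tag{13}$$
for every predictable $\mathcal Z$-valued process $(z_t)$ and every $\hat w=\hat w(\varepsilon)$.

*Approximations.* For $s\in(0,T]$, let $E_s\subset[T]$ contain each round independently with probability $s/T$, independently of the signs. Let $u^s_t$ be the predictor's guess at $z_t$ when it has been shown only the rounds of $E_s$ before $t$, labelled by $\hat w$. Put $e^s_t=\ell(\hat w,z_t)-u^s_t$ and $\gamma=s/d$.

Given the signs, $e^s_t$ is independent of the event $t\in E_s$. The assumed error bound therefore gives $\frac sT\,\mathbb E\sum_t|e^s_t|^3\le d$. Using $e^2\le|e|^3$ for integers and, separately, Jensen's inequality, we obtain
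$$\mathbb E\sum_t(e^s_t)^2\le T\min\{\gamma^{-1},\gamma^{-2/3}\}.\tag{14}$$

*Counting.* Fix $E_s$. Each integer vector $(e_t)_{t\in E_s}$ defines a predictable process of guesses: in round $t\in E_s$, give the predictor its own guess plus $e_t$ as the label. Its behavior on inconsistent labels may be defined arbitrarily. The process $u^s$ arises in this way from a vector of $\ell_1$-norm at most $d$.

For any $x\in(0,1)$, the number $M_s$ of such vectors is at most $x^{-d}\big(\frac{1+x}{1-x}\big)^{|E_s|}$. Taking $x=d/(d+s)$ gives
$$\mathbb E\log M_s\le d\log(1+\gamma)+d\gamma\log(1+2/\gamma)\le Cd\gamma^{5/6}.\tag{15}$$

*Chaining.* For predictable $v$ and $\eta>0$, the variable $\exp\big(\eta\sum_t\varepsilon_tv_t-\frac{\eta^2}2\sum_tv_t^2\big)$ has mean at most one. Hence any $\hat v$ selected from $M$ predictable processes satisfies
$$\mathbb E\sum_t\varepsilon_t\hat v_t\le\frac{\log M}\eta+\frac\eta2\,\mathbb E\sum_t\hat v_t^2.$$
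Apply this conditionally on $E_s$ and $E_{s/2}$ to $\hat v=u^s-u^{s/2}=e^{s/2}-e^s$, with $M=M_sM_{s/2}$. Averaging, using (14) and (15), and optimizing $\eta$, we get
$$\mathbb E\sum_t\varepsilon_t\big(u^s_t-u^{s/2}_t\big)\le C\sqrt{dT}\,\min\{\gamma^{-1/12},\gamma^{1/12}\}.$$
The same bound with $\gamma=T/d$ holds for $\mathbb E\sum_t\varepsilon_te^T_t$, because $e^T$ is one of $M_T$ fixed vectors.

As $s\to0$, the set $E_s$ is empty with probability tending to one, and in that case $u^s$ is predictable. Since the guesses are bounded, $\mathbb E\sum_t\varepsilon_tu^s_t\to0$. Now write $\ell(\hat w,z_t)=e^T_t+u^T_t$ and telescope over $s=T,T/2,T/4,\dots$. The bounds form two convergent geometric series, which proves (13). $\blacksquare$

## Appendix B. Technical Tools

**Proof of Lemma 2.** By adding a constant to $f$, we may assume $\langle\mu,e^f\rangle=1$. Let $\tau=2\log2$, and write $f=f_1+f_2$ with $f_1=\min\{f,\tau\}$ and $f_2=(f-\tau)_+$. Since $\nu'\le2\nu$,
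$$\tfrac m4\langle\nu',f_2\rangle\le\tfrac m2\langle\nu,f_2\rangle.$$

Put $\beta=m/(4n')\le1/2$. Exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement [21, Theorem 4]. Therefore
$$\mathbb E\big[e^{(m/4)\langle\nu',f_1\rangle}\,\big|\,S_n\big]\le\langle\nu,e^{\beta f_1}\rangle^{n'}\le\exp\Big(\frac m4\Big\langle\nu,\frac{e^{\beta f_1}-1}\beta\Big\rangle\Big)\le\exp\Big(\frac m2\big\langle\nu,e^{f_1/2}-1\big\rangle\Big).$$
The last step uses that $(e^{\beta x}-1)/\beta$ is nondecreasing in $\beta$ for every real $x$.

Combining the two bounds with (2) gives
$$\mathbb E\,e^{(m/4)\langle\nu',f\rangle}\le\mathbb E\,e^{m\langle\nu,g\circ f\rangle}\le\langle\mu,e^{g\circ f}\rangle^m,\qquad g(x)=\frac{e^{\min\{x,\tau\}/2}-1+(x-\tau)_+}2.$$
We have $g(0)=0$ and $g'(x)=\frac14\min\{e^{x/2},2\}\le\frac12$. Thus $g(x)\le x/2$ for $x\ge0$, and $g(x)\ge x/2$ for $x\le0$. It follows that the derivative of $e^{g}$ is at most $e^x/4$ for $x\ge0$ and at least $e^x/4$ for $x\le0$.

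Integrating from zero gives $e^{g(x)}-1\le(e^x-1)/4$ for all real $x$. Hence $\langle\mu,e^{g\circ f}\rangle\le1$, which completes the proof. $\blacksquare$
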